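# How many evaluations does adaptive estimation of several quantiles need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be an $\mathbb R^d$-valued random variable with known distribution, let $m$ be a measurable function which is costly to evaluate, and let $M$ surrogates of $m$ be given. We want to estimate $L$ quantiles of $m(X)$ from values of $m$ at $n$ points fixed in advance. The error should be at most $C$ times the supremum norm error of the best surrogate. Kohler and Krzyżak (2018) obtained such a bound, using random points, up to a remainder of order $\log(n)/n$. We study when the remainder can be removed.

Let $k\in\mathbb N$, $2k<C<2k+2$ and $M\ge\max\{2,L^{3/2}\}$. We show that for $n\le ML^{1/k}/32$ every estimate has a worst-case remainder of order at least $1/n$. We also construct an estimate with no remainder which uses $O(M(L^{1/k}+\log^*M))$ points, where $\log^*$ is the iterated logarithm. So the required number of evaluations has exact order $ML^{1/k}$ whenever in addition $\log^*M\le L^{1/k}$, and its exponent jumps at the even values of $C$. For one quantile and any $C>2$ the required number is exactly $M-1$.

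*AMS classification:* Primary 62G05; secondary 62K05, 62C20, 05C35.

*Key words and phrases:* Adaptation, design of computer experiments, lower bound, oracle inequality, quantile estimation.

## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued random variable, and let $K\subseteq\mathbb R^d$ be measurable with $\mathbf P_X(K)=1$. For a measurable $f:\mathbb R^d\to\mathbb R$ and $\alpha\in(0,1)$ write
$$q_{f(X),\alpha}=\min\{y\in\mathbb R:\mathbf P\{f(X)\le y\}\ge\alpha\}.$$
In a simulation model the outcome is $m(X)$, and each value of $m$ requires an expensive computation. Suppose that measurable surrogates $f_1,\dots,f_M$ of $m$ are available. They are cheap and $\mathbf P_X$ is known, so we treat their quantiles as known. The quantiles of the best surrogate differ from those of $m(X)$ by at most
$$\Delta(m)=\min_{j=1,\dots,M}\ \sup_{x\in K}|f_j(x)-m(x)|.$$
The problem of adaptation is to come close to this accuracy without knowing which surrogate is best.

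Kohler and Krzyżak (2018) evaluate $m$ at $n$ independent copies of $X$ and select the surrogate $f_{\hat\jmath}$ with the smallest maximal residual. Assume that $M=o(n^r)$, and that $m(X)$ is supported on an interval on which it has a density of at least $1/2$. Their Theorem 1 and Lemma 2 then give, with probability tending to one,
$$\sup_{1/8\le\alpha\le7/8}|q_{f_{\hat\jmath}(X),\alpha}-q_{m(X),\alpha}|\le2\,\Delta(m)+2r\,\frac{\log n}{n}.\tag{1}$$
However accurate the surrogates are, this bound stays above $1/n$. In their Remark 4 they ask for adaptive estimates which are faster when $m$ is very smooth.

In this paper we ask how far (1) can be improved for arbitrary surrogates. Fix levels $\alpha_1,\dots,\alpha_L\in(0,1)$, not necessarily distinct. A *design* is a finite set $S\subseteq K$. It may depend on $\mathbf P_X$, the levels and the surrogates, but not on $m$, so all evaluations can run in parallel. We look for a small design and for estimates $\hat q_1,\dots,\hat q_L$, computed from the values of $m$ on $S$, such that
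$$\max_{\ell=1,\dots,L}|\hat q_\ell-q_{m(X),\alpha_\ell}|\le C\cdot\Delta(m)\quad\text{for every measurable }m.\tag{2}$$
Let $n^*(M,L,C)$ be the smallest $n$ such that (2) can be achieved with $|S|\le n$ for all choices of $d$, $X$, $K$, the levels and the surrogates.

Rates of convergence for quantile estimates under smoothness assumptions on $m$ have been derived, e.g., in Enss et al. (2016), Kohler and Tent (2020) and Gu and Rey (2024). These results do not concern arbitrary lists of surrogates.

The closest work on such lists concerns the selection of one of $M$ densities in total variation. The minimum distance estimate of Yatracos (1985) uses one test for each pair of candidates, and its analogue here needs $\binom M2$ points. Bousquet, Kane and Moran (2019) showed that the constant improves from 3 to 2 if the estimate may leave the list. Kamath et al. (2025) showed that $O(M^{3/2}\sqrt{\log M})$ tests fixed in advance give the constant 13. For exact identification, Bondy (1972) showed that $M-1$ points distinguish $M$ sets. We know of no earlier bounds for (2) which describe the role of $L$.

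We show for $k\in\mathbb N$, $2k<C<2k+2$ and $M\ge\max\{2,L^{3/2}\}$ that
$$\frac1{16}\,M L^{1/k}\le n^*(M,L,C)\le c_1\,M\,(L^{1/k}+\log^*M).$$
In this range, and up to the $\log^*$ term, $L$ quantiles cost about $L$ times as much as one quantile if $2<C<4$. They cost about $\sqrt L$ times as much if $4<C<6$, and so on. With fewer than $ML^{1/k}/32$ points, the remainder in (1) can be improved by at most its logarithmic factor.

The exponent $1/k$ is familiar from graph spanners (cf. Althöfer et al. (1993)). There its optimality depends on the girth conjecture of Erdős (1964), which is known for $k=1,2,3,5$. Our lower bound holds for every $k$ without this conjecture, because it needs a graph with few colours rather than few vertices. The upper bound uses a property of quantiles which makes certain differences of indicator functions linearly independent.

We use the following notation. We set $\|f\|_{\infty,A}=\sup_{x\in A}|f(x)|$, with value $0$ for $A=\emptyset$, and
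$$Q_\ell(j)=q_{f_j(X),\alpha_\ell},\qquad w(i,j)=\max_{\ell=1,\dots,L}|Q_\ell(i)-Q_\ell(j)|.$$
With $p_0=1$ and $p_{i+1}=2^{p_i}$, the number $\log^*M$ is the smallest $i$ with $p_i\ge M$. The constants $c_1,c_2,\dots$ depend only on $C$.

Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

### 2.1 A lower bound on the remainder

Call $m$ *regular* if $m(X)$ has a density which vanishes outside an interval of length one, is at least $1/2$ on this interval, and is continuous at each of the $L$ quantiles. Such an $m$ satisfies the density assumption of Kohler and Krzyżak (2018).

A *random design* is a random finite subset of $K$ whose distribution does not depend on $m$. An independent sample of $X$ is an example. Estimates based on a random design may be randomized.

**Theorem 1.** *Let $X$ be uniformly distributed on $K=[0,1)$, and let $k,L,M,n\in\mathbb N$ satisfy*
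$$M\ge\max\{2,L^{3/2}\}\quad\text{and}\quad n\le ML^{1/k}/32.$$

*a) Let $0<C<2k+2$. There exist levels $\alpha_1,\dots,\alpha_L\in[1/8,7/8]$ and piecewise linear surrogates $f_1,\dots,f_M$ with the following property. For every design with at most $n$ points and all estimates based on it, there is a regular $m$ with*
$$\max_\ell|\hat q_\ell-q_{m(X),\alpha_\ell}|>C\cdot\Delta(m)+\frac{2k+2-C}{(64k+96)\,n}.$$

*b) Let $0<C<2k+1$. There exist levels and surrogates of the same kind such that, for every random design with at most $n$ points and all estimates based on it, there is a regular $m$ with*
$$\mathbf P\left\{\max_\ell|\hat q_\ell-q_{m(X),\alpha_\ell}|>C\cdot\Delta(m)+\frac{2k+1-C}{(64k+96)\,n}\right\}\ge\frac14.$$

These are minimax bounds, so the example may depend on $n$.

### 2.2 An estimate without remainder

For a design $S$ and $C>2$ define
$$\hat q_\ell=\min_{j=1,\dots,M}\big(Q_\ell(j)+(C-1)\,\|f_j-m\|_{\infty,S}\big)\qquad(\ell=1,\dots,L).\tag{3}$$

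**Theorem 2.** *Let $k\in\mathbb N$, $2k<C<2k+2$ and $M\ge2$. For any $X$ and $K$ as in Section 1, any $L$ levels and any $M$ measurable surrogates, there is a design $S$ with*
$$|S|\le\min\big\{L(M-1),\ c_1M(L^{1/k}+\log^*M)\big\}$$
*such that the estimate (3) satisfies (2).*

No smoothness of $m$ and no density of $m(X)$ are needed here.

**Remark 1.** The selection rule of Kohler and Krzyżak (2018), applied at the points of this design, satisfies (2) with the constant $2C-1$ (see Lemma 3). So their rule has no remainder either, once the points are chosen suitably.

### 2.3 The required number of evaluations

**Corollary 1.** *Let $M\ge2$.*

*a) If $k\in\mathbb N$, $2k<C<2k+2$ and $M\ge L^{3/2}$, then*
$$ML^{1/k}/16\le n^*(M,L,C)\le c_1M(L^{1/k}+\log^*M).$$

*b) If $2<C<4$ and $L<M$, then $L(M-L)\le n^*(M,L,C)\le L(M-1)$.*

*c) If $C>2$, then $n^*(M,1,C)=M-1$.*

**Proof.** The upper bounds follow from Theorem 2. By Lemma 2 a) below with small $\eta$, for $C<2k+2$ the number $n^*(M,L,C)$ is at least the number of edges of any $(k,L)$-graph on $M$ vertices, as defined in Subsection 3.1.

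For a) use Lemma 1. For b) use the complete bipartite graph with $L$ differently coloured vertices on one side and $M-L$ vertices on the other. For c) use a star with coloured centre, which is a $(k,1)$-graph for every $k$. □

**Remark 2.** For $M\ge2$ no constant $C<2$ is possible. Let $X$ have no atoms, and let the surrogates be the constants $0$ and $2$, repeated if necessary. Let $m=1$ on $S$, and let $m$ equal either $-1$ or $3$ everywhere else. In both cases $\Delta(m)=1$, and in one of them the error is at least $2$.

**Remark 3.** The factor $L^{1/k}$ is the cost of fixing the points in advance. If they may be chosen sequentially, the elimination scheme of Mahalanabis and Štefankovič (2008) gives any $C>3$ with $M-1$ evaluations, for all $L$.

Indeed, among the remaining surrogates take a pair with maximal $w(i,j)$. Evaluate $m$ at a point where $|f_i-f_j|\ge2w(i,j)/(C-1)$, and discard the one with the larger residual. If the best surrogate is discarded, then $w(i,j)\le(C-1)\Delta(m)$ at that moment. Hence the last survivor has quantile errors of at most $C\Delta(m)$.

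**Remark 4.** The bounds in Corollary 1 a) agree up to a constant factor for all $M$ between $L^{3/2}$ and a tower of twos of height $\lfloor L^{1/k}\rfloor$. We do not know whether the term $\log^*M$ is necessary, and we do not determine the order at even values of $C$. Some condition relating $M$ and $L$ is needed for the lower bound, since one point per pair of surrogates suffices for every $L$ and every $C>2$.

## 3 Proofs

### 3.1 Proof of Theorem 1

A walk in a graph is *non-backtracking* if any two consecutive edges are different. A *$(k,L)$-graph* is a simple bipartite graph with sides $A$ and $B$, together with a colouring of $A$ by at most $L$ colours, which has the following property:

> No non-backtracking walk of length $2,4,\dots,2k$ joins two vertices of $A$ of the same colour, or a vertex of $A$ to itself.

The next construction follows the use of matrix groups for graphs of large girth in Margulis (1982). A similar degree argument appears in Tillich and Zémor (1994). The size of the graphs is comparable to that in Lazebnik, Ustimenko and Woldar (1995). The additional feature which we need is the colouring by first columns.

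**Lemma 1.** *If $M\ge\max\{2,L^{3/2}\}$, there is a $(k,L)$-graph with $M$ vertices and at least $ML^{1/k}/16$ edges.*

**Proof.** If $L^{1/k}<4$, take a star with $A$ consisting of its centre. Otherwise Bertrand's postulate gives a prime $p$ with $L^{1/k}/4<p\le L^{1/k}/2$.

Let $\Gamma$ be the group of all $2\times2$ matrices over $\mathbb F_p[t]/(t^{k+1})$ such that

- the determinant is one;
- the diagonal entries contain only even powers of $t$ and have constant term one;
- the other two entries contain only odd powers of $t$.

The first column takes at most $p^{\lfloor k/2\rfloor+\lceil k/2\rceil}=p^k$ values. The upper left entry is a unit, so the lower right entry is determined by the other three. Hence $|\Gamma|\le p^{k+\lceil k/2\rceil}$.

Consider the subgroups
$$U=\left\{\begin{pmatrix}1&at\\0&1\end{pmatrix}:a\in\mathbb F_p\right\},\qquad V=\left\{\begin{pmatrix}1&0\\at&1\end{pmatrix}:a\in\mathbb F_p\right\}.$$
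Let $A$ and $B$ be the sets of left cosets of $U$ and $V$, respectively. Let each $g\in\Gamma$ be an edge joining $gU$ and $gV$. Since $U\cap V=\{I\}$, this graph is simple and $p$-regular. Its number of vertices is
$$M_0=2|\Gamma|/p\le2p^{3k/2}\le L^{3/2}\le M.$$
Put $\xi=(1,0)^T$ and give $gU$ the colour $g\xi$. This is well defined because $U$ fixes $\xi$, and it uses at most $p^k\le L$ colours.

Suppose that we apply $i\le k$ matrices to $\xi$, alternately from $V\setminus\{I\}$ and $U\setminus\{I\}$, beginning with $V$. Each of them adds a nonzero multiple of $t$ times one coordinate to the other coordinate. By induction, the coordinate changed last has degree exactly $i$, and the other has degree $i-1$. So the resulting vector has degree exactly $i$.

Now let $g_1,\dots,g_{2j}$, with $1\le j\le k$, be the edges of a non-backtracking walk starting in $A$. Then
$$g_1^{-1}g_{2j}=W_1\cdots W_{2j-1},$$
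where the factors come alternately from $V\setminus\{I\}$ and $U\setminus\{I\}$, and $W_1,W_{2j-1}\in V$. If both ends of the walk had the same colour, we would get
$$W_j\cdots W_{2j-1}\,\xi=W_{j-1}^{-1}\cdots W_1^{-1}\,\xi.$$
The left side has degree $j$ and the right side has degree $j-1$, which is impossible. Thus we have a $(k,L)$-graph.

Finally take $\lfloor M/M_0\rfloor\ge M/(2M_0)$ disjoint copies with the same colours, and add isolated vertices to $B$. The result has at least $Mp/4\ge ML^{1/k}/16$ edges. □

**Lemma 2.** *Assume that there is a $(k,L)$-graph with $M$ vertices and $N\ge1$ edges. Let $0<\eta\le1/2$, set $\tau=1/((8k+12)N)$, and let $X$ be uniform on $K=[0,1)$. Then there are $L$ levels in $[1/8,7/8]$ and $M$ piecewise linear surrogates such that the following holds.*

*a) For every design with fewer than $N$ points and all estimates, there is a regular $m$ with $\Delta(m)\le\tau/2$ for which the maximal error exceeds $(2k+2-\eta)\tau/2$.*

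*b) For every random design with at most $N/2$ points and all estimates, there is a regular $m$ with $\Delta(m)\le\tau/2$ for which the maximal error exceeds $(2k+1-\eta)\tau/2$ with probability at least $1/4$.*

**Proof.** Let $G$ be the graph, with vertices $1,\dots,M$. Give each edge the colour of its end in $A$. Since levels may be repeated, we can assume that all colours $1,\dots,L$ occur on edges. In particular $L\le N$.

*In the first step of the proof* we construct functions whose quantiles behave like maxima. Put $b=1/(2N)$ and split $[0,1/2)$ into half-open intervals $T_e$ of length $b$, one for each edge $e$. Let $\theta(x)\in[0,1)$ be the relative position of $x$ in its interval. Let $N_\ell$ be the number of edges with colour at most $\ell$, and set
$$y_\ell=\frac14+\frac{\ell}{2L},\qquad\alpha_\ell=\frac{y_\ell}2+bN_\ell-\frac b2\in\left[\frac18,\frac78\right].$$
For a vector $\mathbf t=(t_e)$ with entries in $\{0,\frac12,1,\dots,2k+\frac32\}$ define
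$$F_{\mathbf t}(x)=\begin{cases}y_\ell+\tau\,(t_e+\eta\,\theta(x)),&x\in T_e,\ e\text{ of colour }\ell,\\2x-1,&x\in[1/2,1).\end{cases}$$
On the intervals of colour $\ell$ the values lie in $[y_\ell,y_\ell+b/2)$. These ranges are disjoint subsets of $[0,1)$. So $F_{\mathbf t}(X)$ has a density which is at least $1/2$ on $[0,1)$ and zero elsewhere.

Let $t^*_\ell$ be the largest $t_e$ among the edges of colour $\ell$. At $y_\ell+\tau t_\ell^*$ the distribution function of $F_{\mathbf t}(X)$ is at most
$$y_\ell/2+b/4+bN_\ell-b<\alpha_\ell.$$
At $y_\ell+\tau(t^*_\ell+\eta)$ it is at least $y_\ell/2+bN_\ell>\alpha_\ell$. Therefore
$$y_\ell+\tau t_\ell^*<q_{F_{\mathbf t}(X),\alpha_\ell}<y_\ell+\tau(t_\ell^*+\eta).\tag{4}$$
Since $\eta\le1/2$, the density is constant between these two bounds. Hence $F_{\mathbf t}$ is regular.

*In the second step* we define the surrogates. Let $A_\ell$ be the set of vertices of colour $\ell$. For an edge $e=\{u,v\}$ with $u\in A_\ell$ put
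$$\varphi_e(j)=\min\{\operatorname{dist}_{G-e}(j,A_\ell),\,2k+1\}\qquad(j=1,\dots,M).$$
This function vanishes on $A_\ell$, and it changes by at most one along every edge other than $e$. Moreover $\varphi_e(v)=2k+1$. Indeed, a shorter path from $v$ to $A_\ell$ in $G-e$ would have odd length at most $2k-1$. Preceded by $e$, it would be a forbidden walk.

Let $f_j=F_{\mathbf t}$ with $t_e=\varphi_e(j)$ for all $e$. For $e=\{u,v\}$ as above, these properties and (4) yield
$$Q_\ell(v)-Q_\ell(u)>(2k+1-\eta)\tau\quad\text{and}\quad|f_u-f_v|\le\tau\ \text{ on }K\setminus T_e.\tag{5}$$

*In the third step* we prove a). The design $S$ misses some $T_e$, where $e=\{u,v\}$ and $u\in A_\ell$. On $S$ set $m^-=m^+=(f_u+f_v)/2$. Outside $S$ set
$$m^-=f_u-\tau/2,\qquad m^+=f_v+\tau/2.$$
Both functions are regular, and $\Delta(m^\pm)\le\tau/2$ by (5). They give the same data, while their $\alpha_\ell$-quantiles differ by more than $(2k+2-\eta)\tau$. So the assertion holds for one of them.

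*In the fourth step* we prove b). For $e=\{u,v\}$ with $u\in A_\ell$ let $m_e^\pm=F_{\mathbf t^\pm}$, where
$$t_e^-=0,\qquad t_e^+=2k+\tfrac32,\qquad t^\pm_{e'}=\tfrac12\big(\varphi_{e'}(u)+\varphi_{e'}(v)\big)\quad(e'\ne e).$$
Then $m_e^-$ is within $\tau/2$ of $f_u$, and $m_e^+$ is within $\tau/2$ of $f_v$. All entries of $\mathbf t^-$ of colour $\ell$ are at most $1/2$. By (4), the $\alpha_\ell$-quantiles of $m_e^-(X)$ and $m_e^+(X)$ differ by more than $(2k+1-\eta)\tau$.

The two functions agree outside $T_e$, and every realization of the design misses at least $N/2$ of the intervals. So for every realization, the error exceeds $(2k+1-\eta)\tau/2$ for at least $N/2$ of the $2N$ functions $m_e^\pm$. Taking expectations proves b). □

**Proof of Theorem 1.** Delete edges from the graph of Lemma 1 until $N=2n$ remain. It is still a $(k,L)$-graph. Put $\kappa=2k+2$ in case a) and $\kappa=2k+1$ in case b). Apply Lemma 2 with $\eta=\min\{1,\kappa-C\}/2$. The assertion follows from
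$$(\kappa-\eta)\frac\tau2\ge C\,\frac\tau2+(\kappa-C)\frac\tau4\ge C\,\Delta(m)+\frac{\kappa-C}{(64k+96)\,n}.\qquad\square$$

### 3.2 Proof of Theorem 2

Put $D=C-1$. We first reduce the problem to finding a design with
$$w(i,j)\le D\,\|f_i-f_j\|_{\infty,S}\quad\text{for all }i,j.\tag{6}$$
This reduction is standard. Formula (3) is the Lipschitz extension of McShane (1934), and the second part of the next lemma corresponds to Theorem 8 in Kamath et al. (2025).

**Lemma 3.** *If (6) holds, then (3) satisfies (2). If $\hat\jmath$ minimizes $\|f_j-m\|_{\infty,S}$, then the estimates $Q_\ell(\hat\jmath)$ satisfy (2) with the constant $2C-1$.*

**Proof.** Let $f_i$ attain $\Delta(m)$, which we may assume to be finite. Then $|Q_\ell(i)-q_{m(X),\alpha_\ell}|\le\Delta(m)$ and $\hat q_\ell\le Q_\ell(i)+D\Delta(m)$. For every $j$, (6) and the triangle inequality give
$$Q_\ell(j)+D\|f_j-m\|_{\infty,S}\ge Q_\ell(i)-D\|f_i-m\|_{\infty,S}\ge Q_\ell(i)-D\Delta(m).$$
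This proves the first claim. The second follows from $w(i,\hat\jmath)\le D\|f_i-f_{\hat\jmath}\|_{\infty,S}\le2D\Delta(m)$. □

**Lemma 4.** *For every $D>1$ there is a design with at most $L(M-1)$ points which satisfies (6).*

**Proof.** By taking unions it suffices to treat one level $\alpha$. Number the surrogates so that their quantiles satisfy $Q(1)\le\dots\le Q(M)$, and let $\eta>0$. Quantile functions are left continuous. So there are $\alpha>\beta_1>\dots>\beta_M>0$ with
$$Q(j)-\eta\le q_j:=q_{f_j(X),\beta_j}\le Q(j).$$
Choose $\gamma_j\in[0,1]$ such that $\psi_j=I_{\{f_j<q_j\}}+\gamma_jI_{\{f_j=q_j\}}$ satisfies $\mathbf E\psi_j(X)=\beta_j$.

The map $\Psi=(\psi_j-\psi_{j+1})_{j<M}:K\to\mathbb R^{M-1}$ takes finitely many values, and $\mathbf E\Psi(X)$ is a nonnegative combination of them. By Carathéodory's theorem for cones, at most $M-1$ of these values suffice in such a combination. Thus
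$$\mathbf E\Psi(X)=\sum_{x\in S}\nu_x\Psi(x)\quad\text{with }\nu_x\ge0\text{ and }|S|\le M-1.$$
For $i<j$ we add the coordinates $i,\dots,j-1$ and obtain
$$\sum_{x\in S}\nu_x(\psi_i(x)-\psi_j(x))=\beta_i-\beta_j>0.$$
Hence some $x\in S$ has $\psi_i(x)>0$ and $\psi_j(x)<1$. At this point
$$f_j(x)-f_i(x)\ge q_j-q_i\ge Q(j)-Q(i)-\eta.$$
For small $\eta$ this gives (6) for all pairs with $Q(i)<Q(j)$. For the other pairs (6) is trivial. □

Lemmas 3 and 4 prove the bound $L(M-1)$, and with it the case $k=1$. From now on let $k\ge2$, and set
$$\varepsilon=\frac{C-2k}8\in\left(0,\frac14\right),\qquad\lambda=\frac D{2k-1+3\varepsilon}>1.$$

We call an unordered pair $e=\{u,v\}$ with $w(u,v)>0$ an *edge*. For each edge fix an index $\ell$, called its *colour*, and name its ends so that $Q_\ell(v)-Q_\ell(u)=w(u,v)$. Its *scale* $r=r(e)$ is the smallest integer power of $\lambda$ with $r\ge w(u,v)/D$. Thus
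$$(2k-1+3\varepsilon)\,r<w(u,v)\le Dr.\tag{7}$$
A point $x$ *separates* $e$ if $|f_u(x)-f_v(x)|\ge r(e)$. A design which separates every edge satisfies (6).

Let $a_e$ be the integer multiple of $\varepsilon r$ in $[Q_\ell(u),Q_\ell(u)+\varepsilon r)$, and put $b_e=a_e+(2k-1+2\varepsilon)r$. By (7) we have $b_e<Q_\ell(v)$. Define
$$K_e^+=\{x\in K:f_u(x)\le a_e,\ f_v(x)>b_e\},$$
$$K_e^-=\{x\in K:f_u(x)>a_e,\ f_v(x)\le b_e\}.$$
Every point of $K_e^+$ separates $e$. The property of quantiles on which the construction rests is
$$\mathbf P_X(K_e^+)-\mathbf P_X(K_e^-)=\mathbf P\{f_u(X)\le a_e\}-\mathbf P\{f_v(X)\le b_e\}>0.\tag{8}$$

The next lemma is the main step. Its proof borrows three tools from the theory of spanners: counting walks with ordered edges (cf. Bodwin (2024)), random centres (cf. Thorup and Zwick (2005)) and nested nets (cf. Har-Peled and Mendel (2006)).

**Lemma 5.** *Let $E$ be a set of edges and let $\delta,P\in\mathbb N$. There is a design with at most*
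$$c_2\,M\left(1+(LP/\delta)^{1/(k-1)}\right)$$
*points which separates all but at most $M\delta+2^{-P}|E|$ edges of $E$.*

**Proof.** *In the first step of the proof* we construct the design. We maintain a graph $H$ on $\{1,\dots,M\}$, initially with edge set $E$. To *prune* $H$ means: as long as some vertex has positive degree less than $\delta$, delete all its edges. Begin by pruning.

Divide $E$ into classes of equal scale and equal colour, and treat the classes in order of nonincreasing scale. For each class carry out $P$ *rounds*. Then delete the remaining edges of the class from $H$ and prune.

At the start of a round let $W$ be the set of edges of the class which are still in $H$. While $W\neq\emptyset$, perform the following *selection*.

1. Choose $x\in K$ with $|\{e\in W:x\in K_e^+\}|>|\{e\in W:x\in K_e^-\}|$. Summing (8) over $W$ shows that such a point exists.
2. Add $x$ to the design, and record one edge $e\in W$ with $x\in K_e^+$.
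3. Delete from $H$ all edges, of any class, which $x$ separates. Then prune.
4. Delete from $W$ all edges which have left $H$, and all edges $e$ with $x\in K_e^-$.

Each selection deletes the recorded edge, so the procedure terminates. By item 1, in each selection fewer edges leave $W$ and stay in $H$ than leave both. Hence a round at least halves the number of edges of its class in $H$. So at most $2^{-P}|E|$ edges are deleted because their class is finished. Pruning treats each vertex at most once and deletes at most $M\delta$ edges. All other edges are separated.

It remains to bound the number $s$ of selections. Let $x_t$ and $e_t$ be the point and the recorded edge of selection $t$, and put $r_t=r(e_t)$. Let $H_t$ be the graph just before this selection, and let $H_{s+1}$ have no edges. The graphs $H_t$ decrease and $e_t\in H_t\setminus H_{t+1}$. The construction gives:

- **(i)** Every edge of $H_t$ has scale at most $r_t$ and is separated by none of $x_1,\dots,x_{t-1}$.
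- **(ii)** Every vertex of $H_t$ has degree $0$ or at least $\delta$.
- **(iii)** We have $x_t\in K_{e_t}^+$. If $t'<t$ belong to the same round, then $x_{t'}\notin K_{e_t}^-$.

By (i), if $i$ and $j$ are joined by a walk of length $h$ in $H_{t+1}$, then
$$|f_i(x_{t'})-f_j(x_{t'})|\le h\,r_t\quad\text{for all }t'\le t.\tag{9}$$
Together with $x_t\in K_{e_t}^+$ this implies:

- **(iv)** The ends of $e_t$ have distance greater than $2k-1$ in $H_{t+1}$.

*In the second step* we show that all but a few recorded edges have large neighbourhoods at both ends. Put
$$g=\left\lceil(LP/\delta)^{1/(k-1)}\right\rceil,\qquad\nu=g^{k-2}\delta.$$
Let $E_0=\{e_1,\dots,e_s\}$. Let $E_i$ consist of those edges of $E_{i-1}$ which meet, at each of their two ends, at least $g$ edges of $E_{i-1}$ recorded later. An edge of $E_{i-1}\setminus E_i$ is among the last $g$ edges of $E_{i-1}$ at some vertex. Therefore
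$$s\le(k-1)Mg+|E_{k-1}|.\tag{10}$$

Let $e_t\in E_{k-1}$ and let $u$ be either of its ends. We claim that at least $\nu$ vertices are within distance $k-1$ of $u$ in $H_{t+1}$.

Starting at $u$, make $k-2$ moves. The $i$-th move uses an edge of $E_{k-1-i}$ recorded later than the preceding edge, where the edge preceding the first move is $e_t$. There are at least $g$ choices for each move. Let $e_{t'}\in E_1$ be the last edge used, with $t'=t$ if $k=2$. The current vertex lies on an edge recorded after $e_{t'}$, so by (ii) it has degree at least $\delta$ in $H_{t'+1}$. Make a final move along an edge of $H_{t'+1}$. This gives at least $\nu$ walks of length $k-1$ in $H_{t+1}$.

Suppose that two of these walks have the same endpoint, and consider the first move in which they differ. It is not the final move, because the graph is simple. So in this move they use recorded edges $e_{t_1}$ and $e_{t_2}$, say with $t_1<t_2$. The edge $e_{t_2}$ and all subsequent edges of both walks lie in $H_{t_1+1}$. They join the ends of $e_{t_1}$ by a walk of length at most $2k-3$, contradicting (iv). This proves the claim.

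Say that $Z\subseteq\{1,\dots,M\}$ *covers* $e_t$ if each end of $e_t$ is within distance $k-1$ of $Z$ in $H_{t+1}$. In the next two steps we show that
$$\text{every set }Z\text{ covers at most }c_3\,LP\,|Z|\text{ recorded edges.}\tag{11}$$

*In the third step* we replace $Z$, which we may assume to be nonempty, by a subset for each scale. For each integer power $r$ of $\lambda$ put
$$S_r=\{x_t:r_t\ge r\},\qquad\rho_r(i,j)=\max\big\{w(i,j)/D,\ \|f_i-f_j\|_{\infty,S_r}\big\}.$$
These are pseudometrics, and $\rho_R\le\rho_r$ for $R\ge r$.

Choose maximal sets $Z_r\subseteq Z$ with pairwise $\rho_r$-distances greater than $\varepsilon r$, in such a way that $Z_{\lambda r}\subseteq Z_r$. This is possible: one fixed point will do for all large $r$, and each $Z_{\lambda r}$ can be extended to a suitable $Z_r$. By maximality, every point of $Z$ is within $\rho_r$-distance $\varepsilon r$ of $Z_r$.

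Let $e_t=\{u,v\}$ be a covered edge of scale $r$ and colour $\ell$. For each end choose a point of $Z$ within distance $k-1$ in $H_{t+1}$, and then a point of $Z_r$ within $\rho_r$-distance $\varepsilon r$ of that point. Call the results $z_t$ (for $u$) and $z_t'$ (for $v$). With $\sigma=(k-1+\varepsilon)r$, we get from (9)
$$|f_{z_t}(x_{t'})-f_u(x_{t'})|\le\sigma,\qquad|f_{z'_t}(x_{t'})-f_v(x_{t'})|\le\sigma\qquad(t'\le t).\tag{12}$$
Since $b_{e_t}-a_{e_t}=2\sigma+r$, the case $t'=t$ shows that $z_t\ne z_t'$. Furthermore, (i) and (7) give
$$|a_{e_t}-Q_\ell(z)|\le(k+1)Dr\qquad(z\in\{z_t,z_t'\}).\tag{13}$$

Let $Z_r^*$ be the set of all $z_t$ and $z'_t$ which belong to covered edges of scale $r$. Let $J$ be the smallest integer with $\varepsilon\lambda^J\ge4k$, and put $R=\lambda^Jr$. All points of $S_R$ were chosen before selection $t$. By (i) and (7), the ends of every edge of $H_t$ therefore have $\rho_R$-distance at most $r$. Hence
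$$\rho_R(z_t,z_t')\le(2k-1+2\varepsilon)r\le2kr.$$
Distinct points of $Z_R$ have $\rho_R$-distance greater than $4kr$. Consequently each point of $Z_r^*\cap Z_R$ is paired with a point of $Z_r\setminus Z_R$, and no two of them are paired with the same point. Thus $|Z_r^*|\le2|Z_r\setminus Z_{\lambda^Jr}|$. A point of $Z$ lies in $Z_r\setminus Z_{\lambda^Jr}$ for at most $J$ scales $r$, so
$$\sum_r|Z_r^*|\le2J|Z|.\tag{14}$$

*In the fourth step* we prove (11) by a dimension argument. Fix one round, with scale $r$ and colour $\ell$. For each covered edge $e_t=\{u,v\}$ of this round write $a=a_{e_t}$ and $b=b_{e_t}=a+2\sigma+r$, and define
$$h_t(x)=I_{\{f_{z_t}(x)\le a+\sigma\}}-I_{\{f_{z_t'}(x)\le a+\sigma+r\}}.$$
From $x_t\in K_{e_t}^+$ and (12) we get $h_t(x_t)=1$.

Let $x$ be an earlier point of the same round. By (i) we have $|f_u(x)-f_v(x)|<r$. By (iii), one of the following two cases occurs.

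- If $f_u(x)\le a$, then $f_v(x)<a+r$. By (12) both indicators equal one.
- If $f_v(x)>b$, then $f_u(x)>a+2\sigma$. By (12) both indicators equal zero.

So $h_t(x)=0$. The matrix $(h_t(x_{t'}))$, indexed by the covered edges of the round, is therefore triangular with unit diagonal. Hence the functions $h_t$ are linearly independent.

Each $h_t$ is a difference of functions of the forms $I_{\{f_z\le a+\sigma\}}$ and $I_{\{f_z\le a+\sigma+r\}}$, with $z\in Z_r^*$ and $a\in\varepsilon r\mathbb Z$. By (13), at most $c_4=2(k+1)D/\varepsilon+1$ values of $a$ occur for each $z$. Thus the round contains at most $2c_4|Z_r^*|$ covered edges. There are at most $LP$ rounds for each scale, so (14) yields (11) with $c_3=4c_4J$.

*In the fifth step* we finish the proof. Put each vertex into $Z$ independently with probability $1/\nu$. By the second step, every edge of $E_{k-1}$ is covered with probability at least
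$$1-2(1-1/\nu)^\nu\ge1-2\exp(-1)>1/4.$$
Taking expectations in (11) and using $LP/\delta\le g^{k-1}$, we get
$$|E_{k-1}|\le4c_3\,\frac{LPM}{g^{k-2}\delta}\le4c_3Mg.$$
Together with (10) this proves the lemma. □

**Proof of Theorem 2.** By Lemmas 3 and 4 it remains to separate all edges with at most $c_1M(L^{1/k}+\log^*M)$ points, for $k\ge2$. Put $\vartheta=\lceil L^{1/k}\rceil$, and recall that $p_0=1$ and $p_{i+1}=2^{p_i}$.

Suppose that at most $2M\vartheta p_{i+1}^2$ edges are not yet separated. This holds at the start for $i+1=\log^*M$. Apply Lemma 5 to these edges with $\delta=\vartheta p_i^2$ and $P=2p_i+1$. Afterwards at most
$$M\vartheta p_i^2+2^{-2p_i-1}\cdot2M\vartheta\,2^{2p_i}\le2M\vartheta p_i^2$$
edges remain. Since $LP/\delta\le3\vartheta^{k-1}/p_i$, this uses at most
$$c_2M\left(1+3\vartheta\,p_i^{-1/(k-1)}\right)$$
points.

Do this for $i=\log^*M-1,\dots,0$. Then at most $2M\vartheta$ edges remain. For each of them add one point of $K_e^+$, which is nonempty by (8). The resulting design separates all edges, and its size is at most
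$$c_2M\log^*M+3c_2M\vartheta\sum_{i=0}^\infty p_i^{-1/(k-1)}+2M\vartheta.$$
The series converges and $\vartheta\le2L^{1/k}$, which gives the asserted bound. □
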